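# Is Statistically Private Multi-Party Computation Decidable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which finite deterministic functions can be computed privately without cryptographic assumptions, by semi-honest parties with private channels, when any coalition may form. Goyal et al. [ICALP 2016] asked for a complete classification of the distributed privacy tasks that require oblivious transfer. Such a classification must first identify the tasks that need no cryptography. For exact two-party computation this class has a simple description, which is unchanged if vanishing leakage is allowed. We show that both facts fail for more parties.

- For a fixed number of parties, it is **undecidable** whether a function, given by its table, has protocols with arbitrarily small leakage and error, when the cost of the protocols is unrestricted. This holds for statistical leakage. It also holds for $(\epsilon,\delta)$-differentially private leakage beyond the output, for every fixed $\epsilon$ and vanishing $\delta$.
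- Statistical privacy is strictly more powerful than perfect privacy. An 18-party function has a polynomial-time protocol with exponentially small leakage and has no perfectly private protocol.
- A 7-party function takes $\Theta(1/\delta)$ rounds with statistical leakage $\delta$, but only $O(1+\epsilon^{-1}\log(1/\delta))$ rounds with $(\epsilon,\delta)$ leakage.

All three results come from a correspondence between private protocols and approximate rankings of positions in games played on groups.

**Keywords and phrases** Secure Multi-Party Computation, Statistical Privacy, Differentially Private Leakage, Undecidability

## 1 Introduction

Given oblivious transfer (OT), semi-honest parties can compute every finite function privately [8]. Goyal, Khurana, Mironov, Pandey and Sahai [10] asked when OT is necessary for a weaker guarantee, differential privacy. They showed that it is necessary for computing XOR with optimal accuracy, because optimal accuracy leaves the transcript no room to leak anything beyond the output. They left open a complete classification of the tasks that require OT. They also contrasted two priorities: differential privacy fixes the leakage and then optimizes accuracy, whereas secure computation fixes the output and then minimizes leakage.

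We consider the meeting point of these priorities. The output must be correct, and a coalition may learn slightly more than the output, as measured by statistical distance or by differential privacy. We ask for the lowest class of any classification, the functions for which this needs no cryptography.

For two parties the answer is known. Kushilevitz [19] and Beaver [3] characterized the perfectly private functions by a recursive decomposition of the function table. The same condition characterizes statistical privacy [18, 21]. For more parties, every function can be computed if a majority is honest [4]. Without an honest majority, Chor and Kushilevitz [7] settled the Boolean case, and the general characterization problem has been studied ever since [6, 17, 1]. This leads to the following question.

> *Is there an effective criterion that tells whether a multi-party function can be computed with arbitrarily small leakage and no cryptography?*

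We prove that there is none.

### 1.1 Our Contribution

Throughout, functions are finite and deterministic, and all parties receive the output. Parties are semi-honest and computationally unbounded, channels are private, and privacy is required against every coalition. A protocol is *$(\epsilon,\delta)$-private* if a coalition's views are $(\epsilon,\delta)$-indistinguishable on any two inputs that give the coalition the same inputs and the same output. The case $\epsilon=0$ is statistical privacy, and $\epsilon=\delta=0$ is perfect privacy. Unlike the notion in [10], this notion does not restrict what the output itself reveals.

▶ **Informal Theorem 1.** *There is an algorithm that turns a set of Wang tiles into an 814-party function $f$ with the following properties.*

- *If the tiles tile the plane, then for every $\delta>0$, $f$ has a $(0,\delta)$-private protocol that never errs.*
- *Otherwise, for every $\epsilon\ge0$ there is $\delta>0$ such that $f$ has no $(\epsilon,\delta)$-private protocol with error at most $\delta$.*

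Tiling is undecidable [5], so no computable characterization of statistically private computation exists. The protocols in the first case are not claimed to be efficient. Our next result shows that the underlying phenomenon also occurs for efficient protocols.

▶ **Informal Theorem 2.** *An 18-party function has an error-free $(0,2^{-\kappa})$-private protocol with $O(\kappa)$ rounds and running time $\mathrm{poly}(\kappa)$. It has no perfectly private protocol, even with error $1/4$.*

▶ **Informal Theorem 3.** *For a 7-party function, $\Theta(1/\delta)$ rounds are necessary and sufficient for $(0,\delta)$-privacy with error at most $1/4$. For $\epsilon>0$ and $\delta\le 1/2$, it has an error-free $(\epsilon,\delta)$-private protocol with $O(1+\epsilon^{-1}\log(1/\delta))$ rounds.*

### 1.2 Related Work

The reduction of [10] was extended to all accuracies for XOR that beat the information-theoretic advantage by a large enough constant factor [12], and to mildly accurate inner products [13]. These are two-party results. Exact computation with differentially private leakage was introduced to gain efficiency [16, 11].

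The closest work concerns multi-party privacy without an honest majority. Chor and Ishai [6] showed that partition arguments, which reduce to fewer parties, do not suffice to prove all impossibility results. Kreitz [17] characterized functions with three output values. Agarwal, Anand and Prabhakaran [1] gave necessary conditions and sufficient conditions for aggregating functions in terms of commuting permutations. Halevi et al. [14] studied the best guarantee achievable against a corrupt majority. Statistical and perfect security are known to differ for additive randomized encodings [15], a restricted non-interactive model. We know of no earlier separation, and no undecidability result, for deterministic functions and general semi-honest protocols. Li [20] proved undecidability for network coding, where message sizes are constrained. Here they are not.

Several ingredients have precedents. A hidden random round in which information is released appears in work on fairness [9]. Guessing and conditioning on success is used in zero-communication reductions [23]. Controlling cosets in finite groups, in particular through retractions, appears in [2, 24]. Our use of direct products of groups follows ideas of Mihailova [22] and Stallings [26]. Flipping a variable of a violated clause is the familiar local search for satisfiability [25].

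### 1.3 Technical Overview

Our functions involve *data bits*, which must stay hidden when nobody has anything to report, and *signals*, which are held by teams of parties. The function imposes precedence constraints. Depending on the data, a team may not disclose its signal until certain other teams have had the chance to disclose theirs.

A team that does not hold the data bit $d_a$ must behave in the same way for both values of that bit. Hence a chain of constraints can pass from a data vector to its neighbor. We arrange the constraints in a cycle that flips $d_a,d_b,d_a,d_b$ and returns to its start. With perfect privacy, nobody can speak first.

With small leakage, the cycle can be unrolled into a long staircase. The parties share a secret random point on it, which tells each team when to speak. Flipping a data bit corresponds to moving one step. A coalition that lacks the bit cannot see this step, and the constraints fail only if the point is at the very end of the staircase.

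In general the staircase is a finite set on which the bit flips act. Two flips must commute when they are held by disjoint sets of parties. The constraints form a game on the resulting group, and a schedule is a ranking of game positions that is valid almost everywhere. Section 3 turns such a ranking into a protocol. Section 4 extracts one from any protocol, using the times at which likelihood ratios first drop.

Section 5 designs a game in which one player names a clause of a periodic Boolean formula and the other flips one of its variables. If the formula is satisfiable, the second player can drift forever towards a satisfying assignment, which gives a ranking. If it is not, the first player confines the play to a finite set, and no ranking exists.

## 2 Preliminaries

**Notation.** Groups act on the right. We write $\equiv$ for equality in distribution. To *announce* or *publish* a value is to send it to all parties.

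### 2.1 Private Protocols

Each party has an input and an independent random tape, uniform in $[0,1]$. A protocol has a fixed number $R$ of steps. In each step a designated party sends a possibly empty string to a designated party. A synchronous protocol with $r$ rounds has this form with $R\le n^2r$. The view of a coalition consists of its inputs, tapes and received messages.

▶ **Definition 1.** A protocol for $f:X_1\times\dots\times X_n\to Z$ has *error* $\eta$ if, on every input $x$, all parties output $f(x)$ with probability at least $1-\eta$. It is *$(\epsilon,\delta)$-private* if for every coalition $C$, all $x,x'$ with $x_C=x'_C$ and $f(x)=f(x')$, and every event $E$,
$$\Pr[\mathsf{view}_C(x)\in E]\le e^{\epsilon}\Pr[\mathsf{view}_C(x')\in E]+\delta .$$

A protocol that only halts with probability 1 can be truncated. This preserves privacy and adds arbitrarily little error.

For a set $S$ of parties, let $\tau_S$ be the list of messages exchanged between $S$ and its complement up to some step. Let $\alpha_S(\tau_S,x_S)$ be the measure of the tapes of $S$ with which $S$, on input $x_S$ and given the incoming messages of $\tau_S$, sends the outgoing ones. Independence of the tapes gives the standard product property.

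▶ **Fact 2.** *Let $S_1,\dots,S_k$ be disjoint. Let $h$ list all messages up to some step, except those with both ends in the same $S_j$. Then*
$$\Pr_x[h]=\beta\cdot\prod_j\alpha_{S_j}(\tau_{S_j},x_{S_j}),$$
*where $\beta$ depends only on $h$ and the inputs of the remaining parties. The same holds jointly with any event on the tapes of the remaining parties.*

### 2.2 Games on Groups

A *game* over a group $G$ has a finite set $V$ of positions. Each position has a finite nonempty list of *options*. Each option is a finite nonempty list of *moves* $(g,v')\in G\times V$.

▶ **Definition 3.** A *trap* is a finite nonempty set $S\subseteq V\times G$ in which every $(v,\gamma)$ has an option all of whose moves $(g,v')$ satisfy $(v',\gamma g)\in S$.

Let $\Omega$ be a finite nonempty $G$-set and let $\Psi:V\times\Omega\to\mathbb N$. A point $\omega$ is *good* if every option of every position $v$ contains a move $(g,v')$ with $\Psi(v',\omega g)<\Psi(v,\omega)$. The pair $(\Omega,\Psi)$ is a *$\delta$-clock* if all but a $\delta$ fraction of the points are good.

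Fix a finite set $\mathcal A$ with $|\mathcal A|\ge2$, in which some pairs are declared *commuting*. Let
$$\Gamma=\langle\mathcal A\mid a^2=1\text{ for all }a,\ \ ab=ba\text{ for the commuting pairs}\rangle .$$
A game over $\Gamma$ is *simple* if every option is an ordered pair of moves labeled by generators.

▶ **Lemma 4.** *From a game over $\Gamma$, with labels given as words, one can compute a simple game that has a trap if the original has one, and has a $\delta$-clock if the original has one.*

**Proof.** Unfold each option into a finite tree rooted at its position. Each inner node has two moves labeled by generators, which may coincide. The leaves are the targets of the original moves, and the labels on the path to a leaf multiply to the original label. This is possible because words can be padded with $aa$. Inner nodes other than the root become new positions with one option.

A trap extends by adding the inner nodes of its chosen options. For a clock, let $h$ bound the heights of the trees. Multiply $\Psi$ by $h+1$ at old positions. At a new position, let $\Psi$ be one more than the smaller of the values reached by its two moves. Every good point remains good. ◀

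### 2.3 The Function of a Simple Game

There is a *data team* $D_c$ for each $c\in\mathcal A$. The *signal teams* are $O$ and $M_{a,j}$, for $a\in\mathcal A$ and $j\in\{1,2\}$. The parties are:

- a party $(O,c)$ for each $c$, belonging to $O$ and $D_c$;
- a party $(M_{a,j},c)$ for each $c\ne a$, belonging to $M_{a,j}$ and $D_c$;
- a party $\{c,c'\}$ for each non-commuting pair, belonging to $D_c$ and $D_{c'}$.

Thus the signal teams are pairwise disjoint, $M_{a,j}$ is disjoint from $D_a$, and distinct teams $D_c,D_{c'}$ are disjoint exactly when $\{c,c'\}$ is a commuting pair. The number of parties is $2|\mathcal A|^2-|\mathcal A|$ plus the number of non-commuting pairs.

Each team has a variable. For $D_c$ it is a bit $d_c$. For $O$ it lies in $V\cup\{\bot\}$. For $M_{a,j}$ it lies in $(\{0,1\}\times V)\cup\{\bot\}$. A party's input is a value for the variable of each of its two teams.

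If two members of a team disagree, put $f(x)=x$. Otherwise write $x=(d,w)$, where $w$ lists the signals. Call a signal $(b,v)$ of $M_{a,j}$ *fresh* if $b=d_a$, and *spent* otherwise. Define $f$ by the following cases, whose outputs are tagged so that they are distinct.

0. If all signals are $\bot$, then $f(x)=\star$.
1. If $w_O=v\ne\bot$, and every $M_{a,j}$ holds either $\bot$ or the spent signal $(1-d_a,v)$, then $f(x)=(d,v)$.
2. Let $o=((a_1,v_1),(a_2,v_2))$ be a pair of moves. Suppose that $M_{a_j,j}$ holds the fresh signal $(d_{a_j},v_j)$ for $j=1,2$, and all other $M$-teams hold $\bot$. If $w_O$ is $\bot$ or a position having the option $o$, then $f(x)=(d,o)$.
3. In all other cases, $f(x)=x$.

Cases 1 and 2 are disjoint, since only Case 2 has fresh signals.

## 3 Clocks Yield Private Protocols

▶ **Theorem 5.** *If a simple game has a $\delta$-clock $(\Omega,\Psi)$ with $\delta>0$, then its function has an error-free $(0,2\delta)$-private protocol with $O(1+\max\Psi)$ rounds.*

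We first describe the correlated randomness that the protocol uses. Let $\hat\Omega=\Omega\times\{0,1\}^{\mathcal A}$. A generator $c$ acts on the first factor as before and flips the bit $r_c$ of the second.

A *dealing* is a protocol without inputs that ends with a public verdict of success or failure. Conditioned on success, the execution determines a uniform $\omega\in\hat\Omega$, and all members of $D_c$ hold a common *token* $t_c$, such that:

- **(D1)** The token $t_c$ determines $r_c(\omega)$. For every $a$, the tokens $(t_c)_{c\ne a}$ determine the set $\{\omega,\omega a\}$. All tokens together determine $\omega$.
- **(D2)** If $W$ is the view of the complement of $D_c$, then $(W,\omega)\equiv(W,\omega c)$.

▶ **Lemma 6.** *Every finite nonempty $\Gamma$-set has a dealing with positive success probability and a number of rounds depending only on $\mathcal A$.*

**Proof of Theorem 5.** Run enough copies of the dealing in parallel that all of them fail with probability at most $\delta$, and use the first successful copy. We evaluate $\Psi$ on the first component of a point of $\hat\Omega$. The protocol is as follows.

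1. The members of each team compare their copies of its variable. If someone reports a mismatch, all inputs are published.
2. The parties run the dealing. If it fails, all inputs are published. Otherwise each $D_c$ announces $m_c=d_c\oplus r_c(\omega)$.
3. Each signal team whose signal is not $\bot$ pools its tokens internally and computes a time.
   - For $O$ with signal $v$, the time is $2\Psi(v,\omega)$.
   - For $M_{a,j}$ with signal $(b,v)$, the time is $2\Psi(v,\omega')+1$. Here $\omega'$ is the element of $\{\omega,\omega a\}$ with $r_a(\omega')\oplus m_a=1-b$. Thus $\omega'=\omega$ for a spent signal and $\omega'=\omega a$ for a fresh one.
4. In rounds $0,\dots,2\max\Psi+1$, each such team announces its name when its time arrives. This phase stops after the first round with an announcement. If there is none, everyone outputs $\star$.
5. Otherwise $d$ is published.
   - If $O$ spoke, it publishes its signal, and each $M$-team says whether its own signal is compatible with Case 1.
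   - If an $M$-team spoke, all $M$-teams publish their signals, and $O$ says whether Case 2 holds.

   If the case is confirmed, everyone knows $f(x)$. If not, all inputs are published.

The times can be computed by (D1), and the output is always correct.

For privacy, take $x\ne x'$ with $f(x)=f(x')$ and $x_C=x'_C$. Both inputs are consistent, they fall in the same one of Cases 0, 1 and 2, and they differ only in variables of teams disjoint from $C$. Step 1 tells $C$ nothing new. Condition on a successful dealing.

*Case 0.* No team pools or speaks. By a hybrid argument it suffices to flip one bit $d_c$ with $D_c\cap C=\emptyset$. Replacing $\omega$ by $\omega c$ flips $r_c$ and no other bit. By (D2), the view of $C$ together with $(m_a)_a$ therefore has the same distribution on both inputs.

*Case 1.* Use the same tapes on both inputs. Any $M$-team with a signal has time $2\Psi(v,\omega)+1$, so $O$ speaks first. The views of $C$ are identical.

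*Case 2.* Again use the same tapes. Suppose $\omega$ is good and $w_O=v$ has the option $o$. Then $2\Psi(v_j,\omega a_j)+1<2\Psi(v,\omega)$ for some $j$. So on both inputs the same $M$-teams speak first, at the same time, and the views are identical.

The statistical distance is thus at most the probability that the dealing fails or $\omega$ is not good. This is at most $2\delta$. ◀

**Proof of Lemma 6.** We use an auxiliary group. Suppose the generators in a set $U$ act on a finite set $Y$. For $u\in U$, let $\hat u\in\prod_{A\subseteq U}\mathrm{Sym}(Y)$ have $A$-component $u$ if $u\in A$, and the identity otherwise. Let $G$ be the group generated by the $\hat u$, and $G_A$ the subgroup generated by those with $u\in A$. The $\hat u$ satisfy the defining relations of $\Gamma$, and $G$ acts on $Y$ through its $U$-component.

The map $\rho_B(\gamma)=(\gamma_{A\cap B})_{A}$ is a homomorphism. It fixes $\hat u$ for $u\in B$ and sends the other generators to 1. It follows that for all $L,A,B\subseteq U$,
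$$G_LG_A\cap G_LG_B=G_LG_{A\cap B}.\tag{1}$$
Indeed, suppose $\ell g=\ell'g'$ with $\ell,\ell'\in G_L$, $g\in G_A$ and $g'\in G_B$. Applying $\rho_A$ to $g=\ell^{-1}\ell'g'$ shows that $g\in G_{L\cap A}G_{A\cap B}$. The reverse inclusion is clear.

▶ **Claim 7.** *Let the generators in $\mathcal B\subseteq\mathcal A$ act on a finite nonempty set $Y$, respecting their relations. There is a protocol with $O(1+|\mathcal B|)$ rounds and a public verdict that succeeds with positive probability. Conditioned on success, it determines a uniform $\omega\in Y$ such that (D2) holds for all $c\in\mathcal B$, and each party $i$ learns the orbit $s_i(\omega)$ of $\omega$ under $\{c\in\mathcal B:i\notin D_c\}$.*

**Proof.** If $\mathcal B=\emptyset$, one party samples $\omega$ and publishes it. Otherwise fix $g\in\mathcal B$. Let $U=\mathcal B\setminus\{g\}$, and let $G$ be the auxiliary group for $U$ acting on $Y$. Put
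$$U_i=\{u\in U:i\notin D_u\},\qquad L=\{u\in U:D_u\cap D_g=\emptyset\}.$$
We identify orbits with elements of $\mathbb Z_{|Y|}$.

*The protocol.* First apply the claim inductively to $U$ acting on $G$ by right multiplication, and fail if that protocol fails. This gives a uniform $\gamma\in G$, and party $i$ learns the coset $C_i=\gamma G_{U_i}$.

Next, a member of $D_g$, the dealer, picks a uniform $y\in Y$. Set $\omega=y\gamma$. For each coset $B\in G/G_L$ the dealer picks a uniform pad $k_B=(k_{B,i,C})$, with entries in $\mathbb Z_{|Y|}$ indexed by parties $i\notin D_g$ and cosets $C\in G/G_{U_i}$. It sends $y$ and all pads to the members of $D_g$. It publishes
$$E_{i,C}=s_i(yC)+\sum_{B:\,B\cap C=\emptyset}k_{B,i,C},$$
where $s_i(yC)$ is the common value of $s_i$ on the set $yC$.

For $u\in U$ let $J_u=\{B:B\cap\gamma G_{U\setminus\{u\}}=\emptyset\}$. Every member of $D_u$ can compute $J_u$, and its size does not depend on $\gamma$. One member of $D_u$ guesses the pads $(k_B)_{B\in J_u}$ uniformly at random and sends the guesses to $D_u$. Each party announces whether all versions of each pad that it holds agree, the dealer's version included. The protocol succeeds if everyone says yes.

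*Success means that all guesses are correct.* Fix $B=\beta G_L$ and let $Z=\{u:B\in J_u\}$. We have $u\notin Z$ exactly when $\beta^{-1}\gamma\in G_LG_{U\setminus\{u\}}$. So (1) gives
$$\beta^{-1}\gamma\in G_LG_Z.\tag{2}$$
Join two elements of $Z$ when their teams intersect, and let $Z_1$ be a connected component. Its generators commute with those of $Z\setminus Z_1$. If $Z_1\subseteq L$, then (2) gives $\beta^{-1}\gamma\in G_LG_{Z\setminus Z_1}$, which contradicts $Z_1\subseteq Z$. So every component contains a team that meets $D_g$, and the equality checks tie all its guesses to the true $k_B$.

Conversely, correct guesses pass all checks. The probability that all guesses are correct is a positive constant, independent of the inductive execution, of $y$ and of the pads. Conditioning on success therefore leaves their joint distribution unchanged.

*Outputs.* A party $i\in D_g$ computes $s_i(\omega)=yC_i$. Now let $i\notin D_g$ and $B\cap C_i=\emptyset$. By (2), $Z\not\subseteq U_i$, so $i\in D_u$ for some $u$ with $B\in J_u$. Hence $i$ knows $k_B$. It can therefore remove all pads from $E_{i,C_i}$ and obtain $s_i(\omega)$.

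*Property (D2) for $u\in U$.* The view outside $D_u$ is a function of three things: the corresponding inductive view, the dealer's coins, and the cosets $\gamma G_{U\setminus\{u'\}}$ for $u'\ne u$. These cosets do not change when $\gamma$ is replaced by $\gamma\hat u$, and the dealer's coins are independent of the inductive execution. So the inductive (D2) gives (D2) for $\omega=y\gamma$.

*Property (D2) for $g$.* Fix the entire inductive execution. Then $\omega$ is still uniform. The coset $B_0=\gamma G_L$ lies in no $J_u$. So the view outside $D_g$ is determined by the pads other than $k_{B_0}$ and by the values $E_{i,C}$.

If $C$ is disjoint from $B_0$, then $E_{i,C}$ is masked by its own independent entry of $k_{B_0}$. Otherwise $C$ contains $\gamma\ell$ for some $\ell\in G_L$, and $s_i(yC)=s_i(\omega\ell)$. Since $g$ commutes with $\ell$ on $Y$, and $i\notin D_g$,
$$s_i(\omega g\ell)=s_i(\omega\ell g)=s_i(\omega\ell).$$
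The conditional distribution of the view is thus the same for $\omega$ and $\omega g$. ◀

To finish the lemma, let $G$ be the auxiliary group for $\mathcal A$ acting on $\hat\Omega$. Apply Claim 7 to $Y=\hat\Omega\times G$ with the diagonal action, which is a free action of $G$. Let $t_c$ be the orbit of the sampled point under $G_{\mathcal A\setminus\{c\}}$. Every member of $D_c$ can compute it, and $r_c$ is constant on it. By freeness and (1) with $L=\emptyset$, the intersection $\bigcap_{c\in A}t_c$ is the orbit under $G_{\mathcal A\setminus A}$. Projecting to $\hat\Omega$ gives (D1) and (D2). ◀

## 4 Private Protocols Yield Clocks

▶ **Theorem 8.** *For every simple game there is a constant $A$ with the following property. Suppose its function has an $(\epsilon,\delta)$-private protocol with error $\eta$ and $R$ steps, and put $K=2e^\epsilon$. Then there are a probability space $(\Xi,\mu)$ with a $\Gamma$-action, a map $\Psi:V\times\Xi\to\{1,\dots,R,\infty\}$, and a set $\mathsf{Bad}$ with $\mu(\mathsf{Bad})\le AK^3\delta$, such that:*

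1. *$\mu(Ec)\le e^\epsilon\mu(E)$ for every event $E$ and generator $c$;*
2. *$\mu\{\xi:\Psi(v,\xi)=\infty\}\le(K+1)\eta$ for every $v$;*
3. *if $\xi\notin\mathsf{Bad}$ and $\Psi(v,\xi)<\infty$, then every option of $v$ has a move $(a,v')$ with $\Psi(v',\xi a)<\Psi(v,\xi)$.*

**Proof.** A point $\xi\in\Xi$ consists of a uniform data vector $d$ and the tapes of all parties. It determines an execution on the input $(d,\bot)$ in which all signals are $\bot$.

For a signal team $T$ and a signal $s\neq\bot$, let $\theta_{T,s}$ be the first step at which
$$\alpha_T(\tau_T,(d,s))<\alpha_T(\tau_T,(d,\bot))/K,$$
or $\infty$ if there is no such step. Here $(d,s)$ stands for the inputs of the members of $T$. So $\theta_{T,s}$ depends only on $\tau_T$ and the data bits held in $T$. These quantities $\alpha_T$ change only when a member of $T$ sends a message out of $T$. Hence the finite times of distinct signal teams are distinct. Define
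$$\Psi(v,\xi)=\theta_{O,v}(\xi).$$

▶ **Claim 9.** *Let $T,T_1,\dots,T_k$ be distinct signal teams, with $k\le2$. Let $x$ have data $d$, signal $s_j$ at $T_j$, and $\bot$ elsewhere. Let $x'$ also have signal $s$ at $T$. If $f(x)=f(x')$, then on input $(d,\bot)$,*
$$\Pr\big[\theta_{T,s}<\infty\ \text{ and }\ \theta_{T,s}\le\min_j\theta_{T_j,s_j}\big]\le2K^2\delta .$$

**Proof.** Let $F$ be the event $\theta_{T,s}<\infty$, which is determined by the view outside $T$. Split $F$ according to the prefix of $\tau_T$ at which it first occurs. Fact 2 gives $\Pr_{x'}[F]\le\Pr_x[F]/K$. Privacy then gives $\Pr_x[F]\le\frac12\Pr_x[F]+\delta$, so $\Pr_x[F]\le2\delta$.

Split the event in the claim according to the step $t=\theta_{T,s}$ and the list $h$ of Fact 2 for $T,T_1,\dots,T_k$ up to that step. These pieces are disjoint, and each implies $F$. On each piece $\theta_{T_j,s_j}>t$ for all $j$. So changing the input from $(d,\bot)$ to $x$ multiplies the probability of $h$ by at least $K^{-k}$. The event thus has probability at most $K^k\Pr_x[F]$. ◀

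▶ **Claim 10.** *There is a $\Gamma$-action on $\Xi$ satisfying Item 1 in which each generator $c$ preserves the view outside $D_c$, and flips $d_c$ except on a set of measure at most $\delta$.*

**Proof.** Fix a complete transcript $\tau$ across the boundary of $D_c$, and fix the data bits other than $d_c$ that are held in $D_c$. For $b\in\{0,1\}$, let $Q_b$ be the set of tapes of $D_c$ consistent with $\tau$ when $d_c=b$, and write $|Q_b|$ for its measure. Choose $Q'_b\subseteq Q_b$ of measure $\min(|Q_b|,e^\epsilon|Q_{1-b}|)$.

The tapes are nonatomic. So, after discarding null sets, there is a bijection $Q'_0\to Q'_1$ that scales measure by a constant in $[e^{-\epsilon},e^\epsilon]$. If the tapes of $D_c$ lie in $Q'_{d_c}$, let $c$ flip $d_c$ and apply this bijection or its inverse. Otherwise let $c$ fix $\xi$.

This is an involution satisfying Item 1. It preserves $\tau$, and hence the view outside $D_c$. Let $d'$ be $d$ with bit $c$ flipped. By Fact 2, the probability given $d$ that $\xi$ is fixed equals
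$$\sum_\tau\max\big(0,\ \Pr_{(d,\bot)}[\tau]-e^\epsilon\Pr_{(d',\bot)}[\tau]\big).$$
This is at most $\delta$, because both inputs have output $\star$.

The change made by $c$ affects only $d_c$ and the tapes of $D_c$, and it depends only on the view of $D_c$. If $D_c$ and $D_{c'}$ are disjoint, each of $c,c'$ preserves the view on which the other depends. So they commute. ◀

For Item 2, fix $d$ and $v$. Consider the event that $\theta_{O,v}=\infty$ and a fixed party outside $O$ outputs $\star$. When $O$ holds $v$ and all other signals are $\bot$, this event has probability at most $\eta$. By Fact 2, it has probability at most $K\eta$ on input $(d,\bot)$. Adding the error $\eta$ on that input gives Item 2.

For Item 3, apply Claim 9 in two kinds of instances.

- Take $(T,s)=(O,v)$, together with the two fresh signals of an option of $v$. Case 2 gives $f(x)=f(x')$.
- Take $T=M_{a,j}$ with a spent signal $(1-d_a,v')$, together with $(T_1,s_1)=(O,v')$. Case 1 gives $f(x)=f(x')$.

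Let $B_0$ be the set of $\xi$ for which the event of Claim 9 occurs in one of these instances, or some generator fails to flip its bit. Let $\mathsf{Bad}=B_0\cup\bigcup_aB_0a$. Then $\mu(\mathsf{Bad})\le AK^3\delta$, for a constant $A$ depending only on the game.

Suppose $\xi\notin\mathsf{Bad}$ and $\Psi(v,\xi)<\infty$, and take an option of $v$. By the first kind of instance, one of its moves $(a,v')$, in slot $j$, satisfies $\theta_{T,s}(\xi)<\Psi(v,\xi)$ for $T=M_{a,j}$ and $s=(d_a,v')$. Since $T$ is disjoint from $D_a$, we have $\theta_{T,s}(\xi a)=\theta_{T,s}(\xi)$. At $\xi a$ the signal $s$ is spent. The second kind of instance gives $\Psi(v',\xi a)<\theta_{T,s}(\xi a)$, which proves Item 3. ◀

▶ **Corollary 11.** *If a simple game has a trap, then for every $\epsilon\ge0$ there is $\delta>0$ such that its function has no $(\epsilon,\delta)$-private protocol with error at most $\delta$.*

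**Proof.** Let $S$ be a trap whose group elements have word length at most $\ell$. The set of $\xi$ for which some $(v,\gamma)\in S$ has $\xi\gamma\in\mathsf{Bad}$ or $\Psi(v,\xi\gamma)=\infty$ has measure at most $|S|e^{\epsilon\ell}(AK^3+K+1)\delta$. For small $\delta$, we can choose $\xi$ outside this set. Take $(v,\gamma)\in S$ minimizing $\Psi(v,\xi\gamma)$. Item 3, applied to the option that stays in $S$, contradicts minimality. ◀

▶ **Corollary 12.** *A $(0,\delta)$-private protocol with $R$ steps and error at most $1/4$ for the function of a simple game has $\delta=\Omega(2^{-R})$. If the two moves of every option coincide, then $\delta=\Omega(1/R)$. The constants depend only on the game.*

**Proof.** For $\epsilon=0$ the action preserves measure and $K=2$. Let $p_t=\max_v\mu\{\xi:\Psi(v,\xi)\le t\}$. Then $p_0=0$, and $p_R\ge1/4$ by Item 2. Item 3 gives $p_t\le2p_{t-1}+8A\delta$. When the moves coincide, it gives $p_t\le p_{t-1}+8A\delta$. ◀

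## 5 Tiling Reduces to Private Computation

Wang tiles are unit squares with colored sides. A finite set of them *tiles the plane* if translated copies can be placed on all cells of $\mathbb Z^2$ so that adjacent sides have equal colors. Berger [5] proved that no algorithm decides whether a given set does so.

▶ **Theorem 13.** *There is an algorithm that maps a finite nonempty set of Wang tiles to the table of an 814-party function $f$ such that:*

1. *if the tiles tile the plane, then $f$ has an error-free $(0,\delta)$-private protocol for every $\delta>0$;*
2. *otherwise, for every $\epsilon\ge0$ there is $\delta>0$ such that $f$ has no $(\epsilon,\delta)$-private protocol with error at most $\delta$.*

**Proof.** Number the tiles $0,\dots,m-1$. Take a Boolean variable for each point of $\mathbb Z^2$, where $(mi+t,j)$ means that tile $t$ is allowed on cell $(i,j)$. There are finitely many *base clauses*. One says that some tile is allowed on $(0,0)$. The others forbid mismatched pairs on $(0,0),(1,0)$ and on $(0,0),(0,1)$.

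Let $\mathcal L=m\mathbb Z\times\mathbb Z$. The tiles tile the plane exactly when all $\mathcal L$-translates of the base clauses can be satisfied together. Write a literal as $(p,\sigma)$, with $\sigma=1$ for a positive literal and $\sigma=-1$ for a negative one.

**The game.** Let
$$\Lambda=\Lambda_1\times\Lambda_2\times\Lambda_3\times\langle\zeta\rangle,\qquad\Lambda_k=\langle x_k,y_k,z_k\mid x_ky_k=y_kx_k\rangle,$$
where $\zeta$ has infinite order. For $p=(p_1,p_2)\in\mathbb Z^2$ put
$$P^p=\prod_{k}x_k^{p_1}y_k^{p_2},\qquad z_k^{(p)}=P^pz_kP^{-p}\in\Lambda_k .$$
The *idle elements* are $1$, $P^{(m,0)}$, $P^{(0,1)}$, the elements $z_1^{(p)}(z_k^{(p)})^{-1}$ for $k\in\{2,3\}$ and $p\in\{0,\dots,m-1\}\times\{0\}$, and the inverses of all of these.

There are two positions, $v_+$ and $v_-$. The options of $v_\pm$ are:

- for each idle element $g$, the single move $(g\zeta^{\pm1},v_\pm)$;
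- for each base clause, the list of moves $((z_1^{(p)})^\sigma,v_\mp)$, one for each of its literals $(p,\sigma)$.

▶ **Claim 14.** *If the tiles do not tile the plane, this game has a trap.*

**Proof.** Let $\Lambda_0$ be the subgroup generated by the idle elements, and $H$ the subgroup generated by all $z_1^{(p)}$. Conjugating by $P^q$ for $q\in\mathcal L$ shows that $\Lambda_0$ contains, for every $p$,
$$s_p=z_1^{(p)}(z_2^{(p)})^{-1}\quad\text{and}\quad s'_p=z_1^{(p)}(z_3^{(p)})^{-1}.$$
We have $[s_p,s'_q]=[z_1^{(p)},z_1^{(q)}]$. Also, conjugating an element of $H$ by $s_p$ is the same as conjugating it by $z_1^{(p)}$. So $\Lambda_0\cap H$ is normal in $H$ and contains $[H,H]$.

By compactness, some finite set of translated clauses, on a finite set $B$ of variables, is unsatisfiable. For each assignment $\beta\in\{0,1\}^B$, choose a violated clause in this set. It is the translate of a base clause by some $q_\beta\in\mathcal L$. Fix an order on $B$ and put
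$$\gamma_\beta=\Big(\prod_{p\in B}(z_1^{(p)})^{\beta_p}\Big)P^{q_\beta}.$$

At $\gamma_\beta$, choose the option of that base clause. The move for a literal $(p,\sigma)$ inserts $(z_1^{(p+q_\beta)})^\sigma$ just before $P^{q_\beta}$. The translated literal is false under $\beta$. So, modulo $[H,H]$, the product in parentheses becomes the product for the assignment $\beta'$ with that variable flipped. Hence $\gamma_{\beta'}$ is obtained from the new element by right multiplication by an element of $\Lambda_0$.

There are finitely many such pairs of an assignment and a literal, and $1$ is idle. So all these corrections are products of exactly $\ell$ idle elements, for a common $\ell$. From $(v_-,\gamma_\beta)$, the clause option followed by $\ell$ idle options therefore leads to some $(v_+,\gamma_{\beta'}\zeta^\ell)$. From $(v_+,\gamma_\beta\zeta^\ell)$ it leads to some $(v_-,\gamma_{\beta'})$. These states and the intermediate ones form a trap. ◀

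▶ **Claim 15.** *If the tiles tile the plane, this game has a $(5/N)$-clock for every $N\ge2$.*

**Proof.** Let $\mathbb T=\mathbb Z_{mN}\times\mathbb Z_N$. Restrict a satisfying assignment to the box $[0,mN)\times[0,N)$, and view it as a map $\chi:\mathbb T\to\{\pm1\}$, with $1$ for true.

A point of $\Omega$ consists of tables $\lambda_k:\mathbb T\to\mathbb Z_N$ and heads $h_k\in\mathbb T$ for $k=1,2,3$, together with a counter $j\in\mathbb Z_N$. The generators $x_k,y_k$ move $h_k$ by the two unit vectors. The generator $z_k$ adds 1 to $\lambda_k(h_k)$, and $\zeta$ adds 1 to $j$. This is an action of $\Lambda$.

Let $\rho\in\{0,\dots,m-1\}$ be the first coordinate of $h_1$ modulo $m$. Put $q=h_1-(\rho,0)$ and
$$\Phi=\sum_{k=1}^3\sum_{p\in\mathbb T}\chi\big(p-(\rho,0)\big)\,\lambda_k(p+h_k-h_1)\in\mathbb Z_N .$$
Translations $P^{q'}$ with $q'\in\mathcal L$ preserve $\Phi$. For every $k$, the element $z_k^{(p)}$ adds $\chi(q+p)$ to $\Phi$. So all idle elements preserve $\Phi$.

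Represent $\Phi$ and $j$ in $\{0,\dots,N-1\}$, and set
$$\Psi(v_+,\omega)=N(N-1-\Phi)+(N-1-j),\qquad\Psi(v_-,\omega)=N(N-1-\Phi)+j .$$
Suppose that $\Phi\ne N-1$, that $j\notin\{0,N-1\}$, and that the cell indexed by $q$ is in neither the last row nor the last column of the box. These conditions exclude at most a $5/N$ fraction of $\Omega$.

Under them, each idle move decreases $\Psi$ by 1. Each base clause, translated by $q$, lies in the box and has a true literal. The move for that literal increases $\Phi$ by 1, and so decreases $\Psi$. ◀

**Passing to involutions.** Let $U$ be the set of ten generators of $\Lambda$. Let $\mathcal A$ contain two letters $u',u''$ for each $u\in U$. Declare the letters of $u$ to commute with those of $\tilde u\neq u$ whenever $u$ and $\tilde u$ commute in the presentation of $\Lambda$. There are 20 letters and 34 non-commuting pairs, giving 814 parties.

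The map $u\mapsto u'u''$ is a homomorphism $\Lambda\to\Gamma$. Use it to regard our game as a game over $\Gamma$. The image of a trap is a trap.

Clocks transfer as well. Given a finite $\Lambda$-set $\Omega$, let $I=\{0,1\}^U$ and $\Omega'=\Omega^I\times I$, with points $((\omega_\iota)_{\iota\in I},b)$. The letter $u'$ flips $b_u$. The letter $u''$ multiplies each $\omega_\iota$ by $u$ if $\iota_u\ne b_u$, and by $u^{-1}$ otherwise, and then flips $b_u$. These maps are involutions and satisfy the declared commutations. The map $\pi((\omega_\iota)_\iota,b)=\omega_b$ has fibers of equal size and satisfies $\pi(\omega'u'u'')=\pi(\omega')u$. So composing with $\pi$ turns a $\delta$-clock into a $\delta$-clock.

Finally, apply Lemma 4, and let $f$ be the function of the resulting simple game. Item 1 follows from Claim 15 and Theorem 5. Item 2 follows from Claim 14 and Corollary 11. ◀

Together with Berger's theorem, this gives our main conclusion.

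▶ **Corollary 16.** *Fix any $\epsilon\ge0$. No algorithm decides, from the table of an 814-party function, whether for every $\delta>0$ it has an $(\epsilon,\delta)$-private protocol with error at most $\delta$.*

## 6 Statistical Privacy Does Not Reduce to Perfect Privacy

▶ **Theorem 17.** *There is an 18-party function with an error-free $(0,2^{-\kappa})$-private protocol that has $O(\kappa)$ rounds and runs in time $\mathrm{poly}(\kappa)$. Every $(0,\delta)$-private protocol for it with error at most $1/4$ has $\delta>0$ and $\Omega(\log(1/\delta))$ rounds.*

**Proof.** Take $\mathcal A=\{a,b_0,b_1\}$ with no commuting pairs. Position $v$ has the option $((b_0,v'),(b_1,v'))$, and position $v'$ has the option $((a,v),(a,v))$. The lower bound is Corollary 12.

Let $\Omega=\{0,1\}^\kappa\times\{0,1\}$, and let $a$ flip the second component. For $\beta\in\{0,1\}$, let $b_\beta$ exchange $(y,0)$ with $(\sigma_\beta(y),1)$, where
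$$\sigma_\beta(y_1,\dots,y_\kappa)=(y_2,\dots,y_\kappa,y_1\oplus\beta).$$
Then $b_\beta a$ applies $\sigma_\beta$ to points $(y,0)$ and $\sigma_\beta^{-1}$ to points $(y,1)$.

Let $\psi(y,0)$ be $\kappa$ minus the number of trailing zeros of $y$, and let $\psi(y,1)$ be $\kappa$ minus the number of leading zeros. If $y\ne0$, the choice of $\beta$ that shifts in a zero decreases $\psi$. So $\Psi(v,\omega)=2\psi(\omega)$ and $\Psi(v',\omega)=2\psi(\omega a)+1$ form a $2^{-\kappa}$-clock, which is computable in polynomial time.

It remains to give an efficient dealing that never fails. The three parties $\{c,c'\}$ use the protocol of [4], which evaluates any circuit with perfect privacy against one of three parties, in polynomial time and with a number of rounds proportional to the depth. They sample a uniform $\omega\in\hat\Omega$ and compute the tokens. The token $t_c$ consists of:

- the bit $r_c(\omega)$;
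- one share of a three-way XOR sharing of $\omega$;
- for each generator $g\ne c$, one share of a two-way XOR sharing of the element of $\{\omega,\omega g\}$ with $r_g=0$.

Party $\{c,c'\}$ receives $t_c$ and $t_{c'}$, and forwards them to the respective teams. The circuit has constant depth, and (D1) is immediate.

The complement of $D_g$ contains only one of the three computing parties, and it sees only the two tokens other than $t_g$. Their distribution depends only on $\{\omega,\omega g\}$, so (D2) holds. The proof of Theorem 5 now gives the required protocol. ◀

▶ **Theorem 18.** *There is a 7-party function for which, as $\delta\to0$, the least number of rounds of a $(0,\delta)$-private protocol with error at most $1/4$ is $\Theta(1/\delta)$. For $\epsilon>0$ and $0<\delta\le1/2$, it has an error-free $(\epsilon,\delta)$-private protocol with $O(1+\epsilon^{-1}\log(1/\delta))$ rounds.*

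**Proof.** Take $\mathcal A=\{a,b\}$, non-commuting. Position $v_a$ has the option $((a,v_b),(a,v_b))$, and position $v_b$ has the option $((b,v_a),(b,v_a))$. The lower bound is Corollary 12.

Let $\Omega$ be a cycle of length $2N$ whose edges are labeled alternately $a$ and $b$, and mark a vertex $0$. From any state, the play goes around the cycle in one direction. Let $\Psi$ count the moves until it reaches $0$. Every other vertex is good, so Theorem 5 gives the upper bound $O(1/\delta)$.

For $\epsilon>0$, let party $\{a,b\}$ deal alone. It picks the vertex with probability proportional to $e^{\epsilon\cdot\mathrm{dist}(\cdot,0)}$ and picks the bits $r_a,r_b$ uniformly. It sends $\{\omega,\omega b\}$ to $D_a$ and $\{\omega,\omega a\}$ to $D_b$. Then (D1) holds.

Consider Case 0 in the proof of Theorem 5. A nonempty coalition lacks at most one data bit $d_c$. Its view then determines $\omega$ for one value of that bit and $\omega c$ for the other. The probabilities of these two points are within a factor $e^\epsilon$. In Cases 1 and 2, the views differ only when the vertex is $0$, which has probability at most $e^{-\epsilon N}$. Take $N=\max(2,\lceil\epsilon^{-1}\ln(1/\delta)\rceil)$. ◀

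## 7 Conclusion and Open Problems

### 7.1 Consequences for Classification

No computable criterion identifies the finite multi-party functions that can be computed with vanishing leakage and error without cryptography. The difficulty lies in the gap between zero and vanishing leakage: by Corollary 12, none of the functions of Theorem 13 has a perfectly private protocol.

All of these functions have computationally private protocols if OT exists [8]. We do not show that the negative instances imply OT, and our theorems do not settle the two-party accuracy questions of [10].

### 7.2 Open Problems

**Efficient Protocols.** Theorem 17 separates statistical from perfect privacy with a polynomial-time protocol, but Corollary 16 places no bound on cost. Is it also undecidable whether a function has a polynomial-time protocol with negligible leakage?

**Fewer Parties.** We made no attempt to minimize the number of parties. What are the smallest numbers for which the separation and the undecidability hold?

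**Leakage Through the Output.** Our privacy notion exempts the output. Is the best information-theoretic accuracy of a finite multi-party task computable under standard differential privacy, where the output must be private too?
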